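# Continuous Power Spectra of Oja's Component Flow Without an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oja flow computes an orthonormal basis of a dominant invariant subspace of a square matrix. When the real parts of the eigenvalues are tied at the chosen dimension and the tied eigenvalues are semisimple, the subspace typically approaches a quasi-periodic motion. This study asks whether the basis does the same, and shows that it need not. For three or more linear oscillators with a common damping rate and a dense set of natural frequencies, the two-column flow has a purely absolutely continuous power spectrum for almost every initial value. Its autocorrelation therefore decays to zero. For almost every initial value, the spectrum is instead purely singular continuous for Baire-generic frequencies, and pure point for Lebesgue-almost all frequencies. For general matrices with semisimple tied eigenvalues and initial values in general position, we determine exactly how many columns and independent frequencies are needed for a continuous or an absolutely continuous part to occur. We also show that every rotation generated by a skew-symmetric trigonometric polynomial, divided by a positive one, appears in some Oja flow. Consequences for reduced-order models are discussed.

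## I. Introduction

Principal component flows find a dominant invariant subspace by integrating a matrix differential equation. In low-rank filtering and model reduction, their output is used as a basis, which supplies the coordinates of the reduced model. If the flow converges, the distinction between the basis and its span is harmless. This paper shows that otherwise the two can behave very differently.

### A. Background of the Oja Flow

For $A\in\mathbb R^{n\times n}$ and $r<n$, the Oja flow [1] is

$$\dot U=(I_n-UU^\top)AU,\qquad U(0)=U_0\in\mathrm{St}(r,n),\tag{1}$$

where $\mathrm{St}(r,n)$ is the Stiefel manifold of $n\times r$ matrices with orthonormal columns. Tsuzuki and Ohki [2] analyzed (1) for general $A$, allowing the real parts of the eigenvalues to have no gap at the index $r$. They noted that

$$U(t)=Z(t)\big(Z(t)^\top Z(t)\big)^{-1/2}R(t),\qquad Z(t)=\mathrm e^{At}U_0,\tag{2}$$

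for an orthogonal matrix $R(t)$. Because this rotation is difficult to describe, they worked with the projector $UU^\top$.

There is no gap at any index for the uniformly damped oscillators

$$\ddot\eta+2\gamma\dot\eta+K\eta=0,\qquad \eta\in\mathbb R^d,\quad \gamma\ge0,\quad K=K^\top>\gamma^2I_d,\tag{3}$$

with state $(\eta,\dot\eta)$, since every eigenvalue has real part $-\gamma$. Here $\mathrm e^{\gamma t}Z(t)$ is a finite sum of sinusoids, and the projector is quasi-periodic. *Is $U(t)$ quasi-periodic as well?*

We study this question through the autocorrelation and the power spectrum. For a bounded signal $X(t)$ with $r$ columns, these are defined, when they exist, by

$$c_X(\tau):=\lim_{T\to\infty}\frac1{rT}\int_0^T\mathrm{Tr}[X(t)^\top X(t+\tau)]\,dt=\int_{\mathbb R}\mathrm e^{i\xi\tau}\,d\sigma_X(\xi).$$

An asymptotically quasi-periodic signal has a pure point spectrum $\sigma_X$, consisting of spectral lines. At the other extreme, if $\sigma_X$ is absolutely continuous, then $c_X(\tau)\to0$, as for broadband noise.

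### B. Related Work

Convergence of (1) is known for symmetric matrices [3] and for general matrices with a gap at the index $r$ [2], [4], [5]. Without that gap, [2] identifies an attracting set. The projector obeys a Riccati equation, whose periodic orbits and invariant tori are classical [6]. We know of no earlier result on the spectrum of the basis itself.

The rotation in (2) leads to a skew product over a linear flow on a torus. The closest results in that subject are the following.

1. The recurrence argument that we use for two frequencies goes back to Denjoy, Koksma, and Herman [7]. Our proof of generic singular continuity follows the category method of Simon [8]; see [9] for flows on tori.
2. Yoccoz [10] showed that the recurrence argument fails with one more frequency. Fayad used interlaced Liouville approximations to obtain analytic examples with mixing behavior [11], [12]. Lebesgue spectrum was obtained for analytic time changes on $\mathbb T^5$ in [13]. In these constructions, the function on the torus is designed together with the frequencies. Here it is dictated by (1) and varies with $U_0$, so only the frequencies can be chosen. Lemmas 8–10 provide a method for this situation.
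3. Nonzero topological degree is a known source of absolutely continuous spectrum [14]–[16]. The rotation in Theorem 14 is adapted from the driven spin models of [17], [18]. The new point there is that an Oja flow with a constant matrix contains it. The underlying realization result is a counterpart of the theorem on universal connections [19].

### C. Contributions

Call an eigenvalue *critical* if its real part equals $\mathrm{Re}\,\lambda_r(A)$. Let $r_0$ be $r$ minus the number of eigenvalues with larger real part. Let $q$ be the dimension over $\mathbb Q$ of the span of the imaginary parts of the critical eigenvalues.

1. **All three spectral types occur for almost every initial value (Theorem 12).** For (3) with $r=2$ and $d\ge2$, the spectrum is pure point for almost all natural frequencies and purely singular continuous for a residual set of them. For $d\ge3$, it is purely absolutely continuous for a dense set of them.
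2. **Realization of rotations (Theorems 13 and 14).** Every skew-symmetric trigonometric polynomial divided by a positive one generates the rotation $R(t)$ of some Oja flow. With four columns and suitably chosen $A$ and $U_0$, any two incommensurate frequencies give $c_U(\tau)=O(1/|\tau|)$.
3. **Exact thresholds (Theorem 15).** Assume that the critical eigenvalues are semisimple and that $U_0$ is in general position. A continuous part can occur if and only if $r_0\ge2$ and $q\ge2$. An absolutely continuous part can occur if and only if, in addition, $(r_0,q)\ne(2,2)$.

### D. Organization and Notation

Section II collects known results. Section III contains the spectral analysis, and Section IV applies it to model reduction.

*Notation.* Eigenvalues are counted with multiplicity and ordered by decreasing real part. The uniform probability measure on $\mathrm{St}(r,n)$ is $\nu$. The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries normalized Lebesgue measure, written $dx$ or $|\cdot|$. Fourier coefficients are $\hat f(k)$, and $\partial_v:=v\cdot\nabla$. The total variation norm of a measure is $\|\mu\|$, and $J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

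A vector $\omega\in\mathbb R^d$ is *nonresonant* if $k\cdot\omega\neq0$ for all nonzero $k\in\mathbb Z^d$. It is *Diophantine* if $|k\cdot\omega|\ge c\|k\|^{-C}$ for these $k$ and some $c,C>0$, and *periodic* if it is a real multiple of an integer vector. A function is *quasi-periodic* if it equals $g(t\omega)$ for a continuous $g$ on some torus.

We often use the fact that a nonzero real-analytic function on a connected manifold vanishes only on a null set. The manifold $\mathrm{St}(r,n)$ is connected for $r<n$.

## II. Summary of Existing Results

### A. Convergence of the Subspace

**Proposition 1 ([2, Sec. III]).** The solution of (1) stays on $\mathrm{St}(r,n)$, and $\mathrm{im}\,U(t)=\mathrm{im}\,\mathrm e^{At}U_0$. Suppose that $\mathrm{Re}\,\lambda_m>\mathrm{Re}\,\lambda_{m+1}$ for some $m\ge r$. Then, for almost every $U_0$, the solution approaches exponentially the set of orthonormal $r$-frames in the dominant $m$-dimensional invariant subspace. If $m=r$, it converges to an equilibrium.

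For $m>r$, this leaves the motion inside the attracting set undetermined. We also use two immediate properties of (1): $U^\top\dot U=0$, and the flow is unchanged when a multiple of $I_n$ is added to $A$.

### B. Spectral Measures and Trigonometric Polynomials

For a strongly continuous unitary group $\mathcal T^\tau$, the spectral measure $\mu_g$ of a vector $g$ is defined by $\langle g,\mathcal T^\tau g\rangle=\int\mathrm e^{i\xi\tau}d\mu_g(\xi)$. The vectors with pure point, singular continuous, and absolutely continuous spectral measures form three closed subspaces, whose orthogonal sum is the whole space [20]. The functional calculus gives

$$\|\mu_g-\mu_{g'}\|\le(\|g\|+\|g'\|)\,\|g-g'\|.\tag{4}$$

By Plancherel's theorem, a finite measure whose Fourier transform is in $L^2(\mathbb R)$ has a density in $L^2(\mathbb R)$.

**Lemma 2 (Dritschel [21]).** Every strictly positive real trigonometric polynomial on $\mathbb T^d$ is a finite sum of squares of real trigonometric polynomials.

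## III. Spectral Analysis for the Oja Flow

We first express the power spectrum through a unitary group and reduce general matrices to their critical part. We then treat the oscillators (3), realize prescribed rotations, and determine the thresholds.

### A. The Rotation for Neutral Matrices

Call $A$ *neutral* if it is diagonalizable over $\mathbb C$ and all its eigenvalues have the same real part $\alpha$. Then

$$\mathrm e^{(A-\alpha I)t}=\rho(t\omega)\tag{5}$$

for an analytic homomorphism $\rho:\mathbb T^d\to GL_n(\mathbb R)$ and some $\omega\in\mathbb R^d$. Choosing as entries of $\omega$ a basis of the group generated by the imaginary parts of the eigenvalues gives $d=q$ and a nonresonant $\omega$. The following definitions also apply to resonant representations (5), which are needed later.

Let $\rho(x)U_0=Y(x)L(x)$ be the Gram–Schmidt factorization, so that $Y:\mathbb T^d\to\mathrm{St}(r,n)$ is analytic and $Y(0)=U_0$. Define the skew-symmetric matrix $\Omega:=-Y^\top\partial_\omega Y$ and the rotations $\Pi_\tau(x)\in SO(r)$ by

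$$\partial_\tau\Pi_\tau(x)=\Omega(x+\tau\omega)\Pi_\tau(x),\qquad\Pi_0(x)=I_r.$$

Consider square-integrable complex matrix functions with $r$ columns, with the inner product $\frac1r\int\mathrm{Tr}[g^\dagger g']dx$. On this space,

$$(\mathcal T^\tau g)(x):=g(x+\tau\omega)\Pi_\tau(x)$$

is a strongly continuous unitary group. It acts on each row separately.

**Lemma 3.** The solution of (1) is $U(t)=Y(t\omega)\Pi_t(0)$. If $\omega$ is nonresonant and $g$ is real and continuous, then $g(t\omega)\Pi_t(0)$ has power spectrum $\mu_g$. In that case, $\sigma_U=\mu_Y$ for every $U_0$.

*Proof.* By Proposition 1, $U(t)=Y(t\omega)W(t)$ with $W(t)$ orthogonal and $W(0)=I_r$. The identity $U^\top\dot U=0$ gives $\dot W=\Omega(t\omega)W$, which proves the first claim.

Let $X(t)=g(t\omega)\Pi_t(0)$. Since $\Pi_{t+\tau}(0)=\Pi_\tau(t\omega)\Pi_t(0)$, the orthogonal factor $\Pi_t(0)$ cancels in the trace:

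$$\mathrm{Tr}[X(t)^\top X(t+\tau)]=\mathrm{Tr}\big[g(x)^\top g(x+\tau\omega)\Pi_\tau(x)\big]\Big|_{x=t\omega}.$$

By the Kronecker–Weyl theorem, the time average equals the integral over $\mathbb T^d$. ∎

For $r=2$, write $Y=[y_1,y_2]$. Then

$$\Pi_\tau=\mathrm e^{-F_\tau J},\qquad F_\tau(x):=\int_0^\tau f(x+t\omega)\,dt,\qquad f:=y_2^\top\partial_\omega y_1.\tag{6}$$

**Example 4.** If $A$ is skew-symmetric, substitution in (1) shows that $U(t)=\mathrm e^{At}U_0\,\mathrm e^{-U_0^\top AU_0t}$, which is quasi-periodic. A normal neutral matrix is skew-symmetric up to a shift. Thus a continuous spectrum requires nonnormality.

**Proposition 5.** Let $A$ be neutral, let $\omega\in\mathbb R^q$ in (5) be nonresonant, and let $U_0$ be arbitrary.

1. If $r=1$, or $q\le1$, or $r=2$ and $\omega$ is Diophantine, then $U$ is quasi-periodic.
2. If $r=q=2$, then $\sigma_U$ has no absolutely continuous part.

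*Proof.* 1) If $r=1$ or $q=0$, then $\Pi_t=I_r$. If $q=1$, Floquet's theorem writes $\Pi_t(0)$ as a periodic matrix times the exponential of $t$ times a skew-symmetric matrix. In the Diophantine case, the exponential decay of $\hat f$ gives $f=\hat f(0)+\partial_\omega h$ with $h$ analytic. Hence $F_t(0)=\hat f(0)t+h(t\omega)-h(0)$.

2) Rescale time so that $\omega=(1,\beta)$. Take coprime integers $a_j,b_j$ with $b_j\to\infty$ and $|b_j\beta-a_j|<1/b_j$, and put $\tau_j=2\pi b_j$. Then $\tau_j\omega\to0$ in $\mathbb T^2$. For $k\ne0$,

$$\Big|\int_0^{\tau_j}\mathrm e^{itk\cdot\omega}dt\Big|\le4\pi|k_2|.$$

This is immediate if $k_2=0$ or $|k_2|\ge b_j/2$. Otherwise it follows from $|k\cdot\omega|\ge1/(2b_j)$ and $|\mathrm e^{i\tau_jk\cdot\omega}-1|\le2\pi|k_2|/b_j$. For each fixed $k\neq0$, the integral tends to zero.

Dominated convergence in the Fourier series now gives $F_{\tau_j}-\tau_j\hat f(0)\to0$ uniformly. Along a subsequence, $\mathcal T^{\tau_j}g\to gW$ for every $g$, where $W$ is a constant rotation. If $\mu_g$ is absolutely continuous, then $\mathcal T^{\tau_j}g\to0$ weakly by the Riemann–Lebesgue lemma. Thus $g=0$. ∎

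### B. Reduction of General Matrices

Assume that the critical eigenvalues of $A$ are semisimple. Split $\mathbb R^n=E_+\oplus E_0\oplus E_-$ into the spectral subspaces with real parts greater than, equal to, and less than $\mathrm{Re}\,\lambda_r$. Let $Q_+$ and $Q_0$ be orthonormal bases of $E_+$ and $(E_+\oplus E_0)\cap E_+^\perp$. The matrix $A_0:=Q_0^\top AQ_0$ is similar to $A|_{E_0}$, so it is neutral.

We say that $U_0$ is in *general position* if the spectral projection from $\mathrm{im}\,U_0$ to $E_+$ is surjective and that to $E_+\oplus E_0$ is injective. This holds on an open set of full measure. For neutral $A$, it holds for every $U_0$.

**Proposition 6.** For $U_0$ in general position, there are an $r_0$-column solution $V(t)$ of the Oja flow for $A_0$ and an orthogonal matrix $W$ such that $U(t)-[Q_+,Q_0V(t)]W\to0$ exponentially. Consequently,

$$\sigma_U=\frac{r-r_0}{r}\,\delta_0+\frac{r_0}{r}\,\sigma_V,$$

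where $\delta_0$ is the unit mass at zero. Under the map $U_0\mapsto\mathrm{im}\,V(0)$, preimages of null sets are null.

*Proof.* Shift $A$ so that $\mathrm{Re}\,\lambda_r=0$. In coordinates adapted to the splitting, $A=\text{blk-diag}(A_+,A_c,A_-)$. The subspace $\mathrm{im}\,U_0$ has a basis $B$ such that

$$B=\begin{bmatrix}I&0\\ *&C\\ *&*\end{bmatrix},\qquad \mathrm e^{At}B\begin{bmatrix}\mathrm e^{-A_+t}&0\\0&I\end{bmatrix}=\begin{bmatrix}I&0\\0&\mathrm e^{A_ct}C\\0&0\end{bmatrix}+O(\mathrm e^{-ct}),$$

where $c>0$ and $C$ spans an $r_0$-dimensional subspace $\mathcal C\subset E_0$. Since $\mathrm e^{\pm A_ct}$ is bounded, $P:=UU^\top$ differs by $O(\mathrm e^{-ct})$ from the orthogonal projector $\bar P$ onto $E_+\oplus\mathrm e^{At}\mathcal C$.

Let $V(0)$ span $Q_0^\top\mathcal C$. The invariance of $E_+$ and $E_+\oplus E_0$ shows that $\bar U:=[Q_+,Q_0V]$ solves (1), and its projector is $\bar P$. Therefore

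$$\frac d{dt}(\bar U^\top U)=\bar U^\top A^\top(I-\bar P)U+\bar U^\top(I-P)AU=O(\mathrm e^{-ct}).$$

Thus $\bar U^\top U$ converges exponentially to some $W$. It follows that $U=\bar UW+O(\mathrm e^{-ct})$, so $W$ is orthogonal. A term tending to zero does not affect the autocorrelation, which gives the formula for $\sigma_U$.

Finally, the smooth map $\mathrm{im}\,U_0\mapsto\mathcal C$ commutes with $GL(E_0)$, which acts transitively on the target Grassmannian. The map is therefore a submersion, and the last claim follows. ∎

### C. Uniformly Damped Oscillators

Fix $\gamma\ge0$ and $d\ge2$, and write the eigenvalues of $K$ in (3) as $\gamma^2+\omega_j^2$ with $\omega_j>0$. Orthogonal changes of coordinates preserve $\nu$ and the power spectrum. We may therefore take

$$A_\omega=\text{blk-diag}(\omega_1J_1,\dots,\omega_dJ_d)-\gamma I_{2d},\qquad J_j=\frac1{\omega_j}\begin{bmatrix}\gamma&1\\-\gamma^2-\omega_j^2&-\gamma\end{bmatrix}.$$

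Since $J_j^2=-I_2$, (5) holds with $\rho(x)=\text{blk-diag}(\mathrm e^{x_1J_1},\dots,\mathrm e^{x_dJ_d})$. We work in the open set $\mathcal O:=\{\omega\in(0,\infty)^d:\omega_j\ne1\text{ for all }j\}$, where no $J_j$ is skew-symmetric.

For every $\omega\in\mathcal O$, let $\mu(\omega,U_0):=\mu_Y$. This probability measure is weakly continuous in $(\omega,U_0)$, because its Fourier transform is continuous. It equals $\sigma_U$ when $\omega$ is nonresonant.

The plan is to show that $\mu(\omega,U_0)$ is absolutely continuous at periodic $\omega$, and then to reach a nonresonant vector by steps that change the measure little in total variation. The first lemma supplies the Fourier coefficients that these steps require.

**Lemma 7.** Let $r=2$ and $\omega\in\mathcal O$. For almost every $U_0$, the function $f$ in (6) satisfies $\hat f(2k)\ne0$ for all $k\in\mathbb Z^d$.

*Proof.* Each $\hat f(2k)$ is analytic in $U_0$, so it suffices to find one $U_0$ for each $k$.

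The nonzero orbits of $\mathrm e^{xJ_j}$ are ellipses that are not circles. Let $w_j$ be a unit vector along their major axis. Then $w_j\perp J_jw_j$, and $p_j(x_j):=\|\mathrm e^{x_jJ_j}w_j\|^2$ is a linear combination of $1$ and $\cos2x_j$ with positive coefficients.

For $\theta_2,\dots,\theta_d\ge0$, let the columns of $U_0$ be the normalizations of

$$(w_1,0,\dots,0)\quad\text{and}\quad\big(J_1w_1,\sqrt{\theta_2}\,w_2,\dots,\sqrt{\theta_d}\,w_d\big).$$

Put $z=\mathrm e^{x_1J_1}w_1$, and let $z_\perp$ be the component of $J_1z$ orthogonal to $z$. The area $\Delta:=|\det[z,J_1z]|>0$ is constant, and $\|z_\perp\|^2=\Delta^2/p_1$.

The only nonzero block of $\partial_\omega y_1$ is $\omega_1z_\perp/\sqrt{p_1}$. The first block of $y_2$ is $z_\perp\big(\Delta^2/p_1+\sum_{j\ge2}\theta_jp_j\big)^{-1/2}$. Hence

$$f=\frac{\omega_1\Delta}{p_1}\Big(1+\frac{p_1}{\Delta^2}\sum_{j\ge2}\theta_jp_j\Big)^{-1/2}.$$

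The Taylor coefficient of $(\theta_2\cdots\theta_d)^M$ is a nonzero constant times $p_1^{(d-1)M-1}p_2^M\cdots p_d^M$. For $M>\max_j|k_j|$, this product has a positive Fourier coefficient at $2k$. Thus $\hat f(2k)$ does not vanish identically for small $\theta\ge0$. ∎

Now fix $r=2$, an initial value $U_0$, and a periodic $\omega\in\mathcal O$. Choose $t_0>0$ with $t_0\omega\in2\pi\mathbb Z^d$. The mean rotation rate along the closed orbits is

$$\Phi(x):=\frac{F_{t_0}(x)}{t_0}=\sum_{k\cdot\omega=0}\hat f(k)\mathrm e^{ik\cdot x}.$$

By Lemma 7, $\Phi$ is nonconstant for almost every $U_0$. For $b\in\mathbb Z^d$ and $s\in\mathbb R$, define

$$\Phi_{b,s}(x):=\int_0^1\Phi(x+usb)\,du,\qquad N_b:=\{x:\nabla\Phi_{b,s}(x)=0\text{ for some }s\in\mathbb R\}.$$

As $|s|\to\infty$, $\Phi_{b,s}\to\Phi_{b,2\pi}$ in $C^1$. The family $\{\Phi_{b,s}\}_{s\in\mathbb R}$ is therefore compact in $C^1$, and $N_b$ is closed.

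**Lemma 8.** For every $b\in\mathbb Z^d$,

$$\limsup_{\delta\to0}\|\mu(\omega+\delta b,U_0)-\mu(\omega,U_0)\|\le4|N_b|^{1/2}.$$

Moreover, if $\Phi$ is nonconstant, then $\mu(\omega,U_0)$ is absolutely continuous.

*Proof.* A superscript $\delta$ marks objects associated with $\omega^\delta:=\omega+\delta b$. Integration by parts shows that

$$h(x):=\frac1{t_0}\int_0^{t_0}t\,(f-\Phi)(x+t\omega)\,dt$$

satisfies $\partial_\omega h=f-\Phi$. Hence $f^\delta=\Phi+\partial_{\omega^\delta}h+O(\delta)$ in $C^1$. Integrate this along $x+t\omega^\delta$ and use $\Phi(x+t\omega^\delta)=\Phi(x+t\delta b)$. For small $\delta$ and all $\tau\ne0$, we obtain

$$\|F^\delta_\tau/\tau-\Phi_{b,\delta\tau}\|_{C^1}\le C(|\delta|+|\tau|^{-1}),\qquad\|F_\tau^\delta/\tau\|_{C^2}\le C.\tag{7}$$

Given $\epsilon>0$, choose a smooth $\chi:\mathbb T^d\to[0,1]$, with support disjoint from $N_b$, such that $g:=\chi Y$ satisfies $\|Y-g\|^2\le|N_b|+\epsilon$. By compactness, $\|\nabla\Phi_{b,s}\|$ has a positive lower bound on $\mathrm{supp}\,g$, uniformly in $s$. By (7), so does the gradient of $\phi:=F^\delta_\tau/\tau$, uniformly for small $|\delta|$ and large $|\tau|$.

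By (6), the Fourier transform of $\mu_g^\delta$ is a sum of two integrals of the form $\int\mathrm e^{\pm i\tau\phi}a\,dx$. The amplitudes $a$ are supported in $\mathrm{supp}\,g$ and are bounded in $C^1$ uniformly in $\delta$ and $\tau$. Integration by parts gives

$$\Big|\int\mathrm e^{\pm i\tau\phi}a\,dx\Big|\le\frac1{|\tau|}\int\Big|\mathrm{div}\frac{a\nabla\phi}{\|\nabla\phi\|^2}\Big|\,dx.$$

These Fourier transforms are thus bounded by $C'/(1+|\tau|)$, with $C'$ independent of small $\delta$. They converge pointwise as $\delta\to0$, and hence in $L^2(\mathbb R)$.

It follows that the measures $\mu^\delta_g$ have densities that converge in $L^2$ to the density of $\mu_g^0$. The densities are nonnegative and all have mass $\|g\|^2$, so they also converge in $L^1$ by Scheffé's lemma. By (4),

$$\|\mu(\omega^\delta,U_0)-\mu(\omega,U_0)\|\le2\|Y^\delta-g\|+\|\mu_g^\delta-\mu_g^0\|+2\|g-Y\|.$$

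Letting $\delta\to0$ and then $\epsilon\to0$ proves the inequality.

For the last claim, take $b=0$. Then $N_0$ is the critical set of the nonconstant analytic function $\Phi$, so $|N_0|=0$. By (4), $\mu(\omega,U_0)$ is a total variation limit of the absolutely continuous measures $\mu_g^0$. ∎

It remains to find directions $b$ for which $N_b$ is small. The underlying fact is two-dimensional.

**Lemma 9.** Let $\varphi$ be real analytic on $\mathbb T^2$, and let $v_m:=(1,m)$ for $m=1,2,\dots$. Suppose that every average $\bar\varphi_m(y):=\int_0^1\varphi(y+2\pi uv_m)\,du$ is nonconstant. Then, for almost every $y$, there are only finitely many $m$ such that

$$\int_0^1\nabla\varphi(y+usv_m)\,du=0\quad\text{for some }s\in\mathbb R.\tag{8}$$

*Proof.* Put $G_m(y,s):=\int_0^s\nabla\varphi(y+uv_m)\,du$. Almost every $y$ has the following four properties.

(a) *The number $\varphi(y)$ is a regular value of $\varphi$.* The critical values form a null set by Sard's theorem, and $\varphi$ is a submersion outside a null set.

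(b) *$w\cdot\nabla\varphi(y)\ne0$ for every nonzero $w\in\mathbb Z^2$.* Indeed, $\partial_w\varphi\equiv0$ would make $\bar\varphi_m$ constant whenever $v_m$ is not parallel to $w$.

(c) *$G_m(y,s)\ne0$ for all $m$ and all nonzero $s\in2\pi\mathbb Q$.* The average of the analytic function $G_m(\cdot,s)$ in the direction $v_m$ is $s\nabla\bar\varphi_m\not\equiv0$.

(d) *Whenever $G_m(y,s)=0$, the derivative of $G_m$ at $(y,s)$ has rank at most one.* The zeros of rank two form a one-dimensional submanifold of $\mathbb T^2\times\mathbb R$, whose projection to $\mathbb T^2$ is null.

Fix such a $y$, and let

$$\Sigma:=\{y':\varphi(y')=\varphi(y),\ \det[\nabla\varphi(y'),\nabla\varphi(y)]=0\}.$$

We claim that $\Sigma$ is finite. By (a), the level set through $y$ is a finite union of closed analytic curves. If $\Sigma$ were infinite, the determinant would vanish identically on one of them. That curve would be a closed straight line orthogonal to $\nabla\varphi(y)$, contrary to (b).

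Suppose that (8) holds for $m$ with parameter $s_m$. Then $s_m\ne0$ by (a), and $G_m(y,s_m)=0$. With $y_m:=y+s_mv_m$, we have at $(y,s_m)$

$$v_m\cdot G_m=\varphi(y_m)-\varphi(y),\quad \partial_sG_m=\nabla\varphi(y_m),\quad \partial_{v_m}G_m=\nabla\varphi(y_m)-\nabla\varphi(y).$$

Together with (d), these identities show that $y_m\in\Sigma$.

If $y_m=y_{m'}$ for $m\ne m'$, comparison of the two coordinates gives $(m-m')s_m\in2\pi\mathbb Z$, contrary to (c). Thus $m\mapsto y_m$ is an injection into the finite set $\Sigma$. ∎

**Lemma 10.** Let $r=2$ and $d\ge3$, and let $\omega\in\mathcal O$ be periodic. Let $a,a'\in\mathbb Z^d$ be such that $\omega,a,a'$ are linearly independent, and put $b_m:=a+ma'$. Then

$$\int|N_{b_m}|^{1/2}\,d\nu(U_0)\to0\qquad(m\to\infty).$$

*Proof.* Fix $U_0$ satisfying the conclusion of Lemma 7. For each $m$, there is $k\in\mathbb Z^d$ with $k\cdot\omega=k\cdot b_m=0$ and $k\cdot a'\ne0$. The Fourier coefficient of $\Phi_{b_m,2\pi}$ at $2k$ is $\hat f(2k)\ne0$. Hence, for almost every $x$, we have $\partial_{a'}\Phi_{b_m,2\pi}(x)\ne0$ for all $m$.

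For such $x$, Lemma 9 applies to $\varphi(y):=\Phi(x+y_1a+y_2a')$. If $x+y_1a+y_2a'\in N_{b_m}$, then (8) holds. By Fubini's theorem and translation invariance, almost every point of $\mathbb T^d$ therefore lies in only finitely many $N_{b_m}$. Thus $|N_{b_m}|\to0$.

The set of pairs $(U_0,x)$ with $x\in N_{b_m}$ is $\sigma$-compact, so the integrand is measurable. Dominated convergence completes the proof. ∎

The next lemma rules out atoms for larger even ranks as well.

**Lemma 11.** Let $r\le d$ be even, and let $\omega\in\mathcal O$ be periodic. Then $\mu(\omega,U_0)$ has no atoms for almost every $U_0$.

*Proof.* The operator $\mathcal T^{t_0}$ is right multiplication by $\Pi_{t_0}(x)$. An atom at $\xi$ makes $\mathrm e^{i\xi t_0}$ an eigenvalue of $\Pi_{t_0}(x)$ on a set of positive measure, and hence for all $x$. The resultant of the characteristic polynomials of $\Pi_{t_0}(x)$ and $\Pi_{t_0}(x')$ then vanishes for all $x,x'$. This resultant is analytic in $(x,x',U_0)$, so it suffices to find one point where it is nonzero.

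Divide the oscillators into $r/2$ groups, each of size at least two. Take $U_0$ block diagonal, with one two-column block for each group, chosen to satisfy the conclusion of Lemma 7. Then $\Pi_{t_0}$ has diagonal blocks $\mathrm e^{-t_0\Phi_iJ}$, and every $\Phi_i$ is nonconstant. For almost every $(x,x')$, all the numbers $\cos(t_0\Phi_i(x))-\cos(t_0\Phi_j(x'))$ are nonzero. At such a point, the resultant is nonzero. ∎

**Theorem 12.** Fix $\gamma\ge0$ and $d\ge2$, and consider (1) with $A=A_\omega$.

1. If $r=2$, then for Lebesgue-almost every $\omega\in\mathcal O$, every solution is quasi-periodic.
2. There is a residual set of nonresonant $\omega\in\mathcal O$ with the following property. For every even $r\le d$ and almost every $U_0$, the spectrum $\sigma_U$ has no atoms, and for $r=2$ it is purely singular continuous.
3. If $r=2$ and $d\ge3$, there is a dense set of nonresonant $\omega\in\mathcal O$ such that $\sigma_U$ is purely absolutely continuous for almost every $U_0$. For these solutions, $c_U(\tau)\to0$ as $|\tau|\to\infty$.

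*Proof.* 1) Almost every $\omega$ is Diophantine, so Proposition 5 applies.

2) Write $\mu=\mu(\omega,U_0)$, and let $\hat\mu$ be its Fourier transform. The $\nu$-average of the sum of the squared atoms of $\mu$ is

$$\inf_{T>0}\int\!\!\iint\mathrm e^{-T|\xi-\xi'|}\,d\mu(\xi)\,d\mu(\xi')\,d\nu(U_0).$$

This is an upper semicontinuous function of $\omega$. By Lemma 11, it vanishes at all periodic $\omega$. It therefore vanishes on a dense $G_\delta$ set.

For $r=2$ and each integer $j$, the function $\int\sup_{\tau\ge j}|\hat\mu(\tau)|\,d\nu$ is lower semicontinuous in $\omega$ and is at most one. It equals one at Diophantine $\omega$, where $\hat\mu$ is almost periodic. Hence, on a dense $G_\delta$ set, $\limsup_{\tau\to\infty}|\hat\mu(\tau)|=1$ for almost every $U_0$. By the Riemann–Lebesgue lemma, the singular part of $\mu$ then has mass one.

Intersect these sets with the residual set of nonresonant vectors and apply Lemma 3.

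3) Enumerate the nonzero integer vectors as $k^0,k^1,\dots$. Let $B_0\subset\mathcal O$ be any open ball, and choose a periodic $\omega^0\in B_0$.

Suppose that an open ball $B_j$ and a periodic $\omega^j\in B_j$ have been chosen. Apply Lemma 10 at $\omega^j$ with $k^j\cdot a\ne0$. For large $m$, the vector $b=b_m$ satisfies

$$k^j\cdot b\neq0,\qquad 4\int|N_b|^{1/2}d\nu<2^{-j}.$$

The vector $\omega^j+\delta b$ is periodic for a dense set of $\delta$, and it is orthogonal to $k^j$ for at most one $\delta$. By Lemma 8 and the reverse Fatou lemma, we can choose a periodic $\omega^{j+1}=\omega^j+\delta b\in B_j$ such that $k^j\cdot\omega^{j+1}\ne0$ and

$$\int\|\mu(\omega^{j+1},U_0)-\mu(\omega^j,U_0)\|\,d\nu(U_0)<2^{-j}.\tag{9}$$

The integrand is bounded by two and is lower semicontinuous, hence measurable. Choose an open ball $B_{j+1}\ni\omega^{j+1}$ of radius at most $2^{-j}$ whose closure lies in $B_j$ and avoids the hyperplane orthogonal to $k^j$.

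The vectors $\omega^j$ converge to a nonresonant $\omega\in B_0$. For almost every $U_0$, all the measures $\mu(\omega^j,U_0)$ are absolutely continuous by Lemmas 7 and 8, and they converge in total variation by (9). Their limit is absolutely continuous. By weak continuity and Lemma 3, this limit is $\mu(\omega,U_0)=\sigma_U$. ∎

The condition $d\ge3$ in statement 3 is necessary by Proposition 5. By Proposition 6, the spectral conclusions also hold for every matrix whose critical block $A_0$ is orthogonally similar to $A_\omega$. In that case $r_0$ takes the place of $r$, and the converging columns contribute an additional atom at zero.

### D. Realization of Prescribed Rotations

With two columns, a continuous spectrum requires non-Diophantine frequencies. This restriction disappears with three or more columns. The reason is that the rotation in (2) can be prescribed within a large class.

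**Theorem 13.** Let $\omega\in\mathbb R^q$, $q\ge1$, be nonresonant. Let $p$ be a strictly positive trigonometric polynomial on $\mathbb T^q$, and let $S$ be a skew-symmetric $r\times r$ matrix of real trigonometric polynomials. Then there are $n$, a neutral matrix $A\in\mathbb R^{n\times n}$, and $U_0\in\mathrm{St}(r,n)$ for which the rotation in (2) satisfies

$$\dot R(t)=\frac{S(t\omega)}{p(t\omega)}R(t),\qquad R(0)=I_r.$$

The matrix $A$ has exactly $q$ independent frequencies and satisfies (5) with this $\omega$, and $\Omega=S/p$.

*Proof.* Scale $p$ and $S$ together so that $p(0)=1$. Let the vector $\phi_0(x)$ list $1$, $\cos(k\cdot x)$, and $\sin(k\cdot x)$ for $0<\|k\|_\infty\le D$, with one $k$ from each pair $\pm k$. Its norm is constant.

Apply Lemma 2 to $p-\frac12\min p$. For large $D$, this gives $p=\phi_0^\top P\phi_0$ with $P>0$. Put $\phi:=P^{1/2}\phi_0$. Then $\phi^\top\phi=p$, and $\phi(x)=\rho_0(x)\phi(0)$ for a real representation $\rho_0$ of $\mathbb T^q$ with characters $\mathrm e^{ik\cdot x}$, $\|k\|_\infty\le D$.

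For large $D$, both $1$ and every entry of $S$ are linear forms in $\phi$. We can therefore write $S_{ij}=\phi^\top H_{ij}\phi$ with $H_{ij}$ symmetric and $H_{ji}=-H_{ij}$. Let $E_{ij}$ be the $r\times r$ matrix units. Then $H:=\sum H_{ij}\otimes E_{ij}$ is skew-symmetric, and $(\phi\otimes I_r)^\top H(\phi\otimes I_r)=S$.

For an integer $M$, define

$$c(x):=\begin{bmatrix}\cos Mx_1\\ \sin Mx_1\end{bmatrix},\qquad X:=c\otimes\phi\otimes I_r,\qquad G:=I+\frac{J\otimes H}{M\omega_1}.$$

The matrix $G$ is symmetric, and it is positive definite for large $M$. From $c^\top Jc=0$ and $\partial_\omega c=M\omega_1Jc$, we obtain

$$X^\top GX=pI_r,\qquad X^\top G\,\partial_\omega X=\tfrac12(\partial_\omega p)I_r-S.$$

Set

$$\rho(x):=G^{1/2}\big(\mathrm e^{Mx_1J}\otimes\rho_0(x)\otimes I_r\big)G^{-1/2},\qquad A:=\partial_\omega\rho(0),\qquad U_0:=G^{1/2}X(0).$$

Then $A$ is diagonalizable, with eigenvalues $i(k\cdot\omega\pm M\omega_1)$ for $\|k\|_\infty\le D$. Since $\rho(x)U_0=G^{1/2}X(x)$ has Gram matrix $pI_r$, its Gram–Schmidt and polar normalizations both equal $Y=G^{1/2}X/\sqrt p$. Hence $\Omega=-Y^\top\partial_\omega Y=S/p$, and $R(t)=\Pi_t(0)$ by Lemma 3. ∎

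**Theorem 14.** Let $\omega\in\mathbb R^2$ be any nonresonant vector, and let $r\in\{3,4\}$. There are a neutral matrix $A$ with $q=2$, satisfying (5) with this $\omega$, and an initial value $U_0$ such that the following hold.

1. If $r=4$, then $c_U(\tau)=O(1/|\tau|)$, and $\sigma_U$ is purely absolutely continuous.
2. If $r=3$, then the absolutely continuous part of $\sigma_U$ has mass $2/3$.

*Proof.* The vector $w(x):=(\sin x_1,\ \sin x_2,\ 1+\cos x_1+\cos x_2)$ never vanishes. The map $u:=w/\|w\|:\mathbb T^2\to S^2$ has degree $\pm1$, because $(\pi,\pi)$ is the only preimage of $(0,0,-1)$ and is a regular point.

For $a\in\mathbb R^3$, define a skew-symmetric $r\times r$ matrix $\Lambda(a)$ as follows. If $r=3$, let $\Lambda(a)z=a\times z$. If $r=4$, let $\Lambda(a)$ be left multiplication by the imaginary quaternion $a/2$. In both cases, $[\Lambda(a),\Lambda(b)]=\Lambda(a\times b)$. For $v\in\mathbb R^2$, put

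$$\Omega_v:=\Lambda(u\times\partial_vu)=\frac{\Lambda(w\times\partial_vw)}{\|w\|^2}.$$

Theorem 13 provides $A$ and $U_0$ with $\Omega=\Omega_\omega$. Since $[\Omega_\omega,\Lambda(u)]=\Lambda(\partial_\omega u)$,

$$\Lambda(u(x+\tau\omega))\Pi_\tau(x)=\Pi_\tau(x)\Lambda(u(x)).\tag{10}$$

Take $v=(-\omega_2,\omega_1)$. The cross product identities give

$$\partial_v\Omega_\omega-\partial_\omega\Omega_v+[\Omega_\omega,\Omega_v]=B\Lambda(u),\qquad B:=u\cdot(\partial_vu\times\partial_\omega u).$$

Let $E_\tau:=\partial_v\Pi_\tau-\Omega_v(x+\tau\omega)\Pi_\tau$. The last identity and (10) imply $\partial_\tau(\Pi_\tau^{-1}E_\tau)=B(x+\tau\omega)\Lambda(u(x))$. Integrating from $E_0=-\Omega_v(x)$ yields

$$\partial_v\Pi_\tau=\beta_\tau\Pi_\tau\Lambda(u)+\Omega_v(x+\tau\omega)\Pi_\tau-\Pi_\tau\Omega_v(x),\qquad\beta_\tau(x):=\int_0^\tau B(x+t\omega)\,dt.\tag{11}$$

The mean of $B$ is a nonzero multiple of the degree of $u$, and $\beta_\tau/\tau$ converges uniformly to this mean. Also, $\partial_v\beta_\tau=O(|\tau|)$. Thus $\beta_\tau^{-1}$ and $\partial_v(\beta_\tau^{-1})$ are both $O(1/|\tau|)$. By (11),

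$$\Pi_\tau\Lambda(u)^2=\beta_\tau^{-1}(\partial_v\Pi_\tau)\Lambda(u)+O(1/|\tau|).$$

One integration by parts in the direction $v$ now gives

$$\mathcal I(\tau):=\int\mathrm{Tr}\big[Y(x)^\top Y(x+\tau\omega)\Pi_\tau(x)\Lambda(u(x))^2\big]dx=O(1/|\tau|).$$

If $r=4$, then $\Lambda(u)^2=-I_4/4$, so $c_U=-\mathcal I\in L^2(\mathbb R)$. This proves statement 1.

If $r=3$, then $I_3=uu^\top-\Lambda(u)^2$, and (10) gives $\Pi_\tau(x)u(x)=u(x+\tau\omega)$. With the unit vector $y:=Yu$,

$$c_U(\tau)=\frac13\int y(x)^\top y(x+\tau\omega)\,dx-\frac13\mathcal I(\tau).$$

The first term is the Fourier transform of a pure point measure of mass $1/3$. The second lies in $L^2(\mathbb R)$, so the remainder of $\sigma_U$ is absolutely continuous. ∎

### E. Thresholds for Continuous Spectra

**Theorem 15.** Fix integers $r_0\ge1$ and $q\ge0$. Consider all flows (1) with these values of $r_0$ and $q$, with semisimple critical eigenvalues, and with $U_0$ in general position.

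1. A power spectrum with a nonzero continuous part occurs among them if and only if $r_0\ge2$ and $q\ge2$.
2. A power spectrum with a nonzero absolutely continuous part occurs among them if and only if $r_0\ge2$, $q\ge2$, and $(r_0,q)\ne(2,2)$.

*Proof.* Necessity follows from Propositions 5 and 6. For $r_0=2$, sufficiency follows from Theorem 12 with $d=q$.

For $r_0\ge3$ and $q\ge2$, choose a nonresonant $\omega\in\mathbb R^q$. Take $A$ and the three-column solution $U$ from Theorem 14 for $(\omega_1,\omega_2)$. The neutral matrix $\text{blk-diag}(A,0_{r_0-3},\omega_3J,\dots,\omega_qJ)$ has $q$ independent frequencies. Its Oja flow has the solution $\text{blk-diag}(U(t),I_{r_0-3})$, padded with zero rows. The spectrum of this solution has an absolutely continuous part of mass $2/r_0$. ∎

In particular, when the critical eigenvalues form a single complex pair that is split by $r$, the spectrum is pure point for every $U_0$ in general position.

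## IV. Applications to Model Reduction

### A. Spectrum of the Reduced State

Let $A$ be neutral, and consider $\dot z=Az$ with $z(0)\in\mathrm{im}\,U_0$. By Proposition 1 and $U^\top\dot U=0$, the reduced state $\zeta:=U^\top z$ satisfies

$$\dot\zeta=U(t)^\top AU(t)\,\zeta,\qquad z=U(t)\zeta,$$

without approximation error. After the common exponential factor is removed, the transition matrix of this reduced model is $\Xi(t):=\mathrm e^{-\alpha t}U(t)^\top\mathrm e^{At}U_0$.

**Proposition 16.** For neutral $A$, the power spectrum of $\Xi^\top$ is pure point, purely singular continuous, or purely absolutely continuous if and only if $\sigma_U$ is of the same type.

*Proof.* Take $\omega$ nonresonant in (5). Since $\Xi(t)^\top=L(t\omega)^\top\Pi_t(0)$, Lemma 3 identifies the two spectra with $\mu_{L^\top}$ and $\mu_Y$.

Multiplying a row function by $\mathrm e^{ik\cdot x}$ translates its spectral measure by $k\cdot\omega$. Each of the three closed spectral subspaces is therefore invariant under multiplication by trigonometric polynomials, and hence by continuous functions. The identities $L^\top=(\rho U_0)^\top Y$ and $Y=(YL^{-\top})L^\top$ express the rows of each matrix as combinations of the rows of the other, with continuous coefficients. The claim follows. ∎

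In the setting of Theorem 12, statement 3, the rescaled state of the plant is a sum of $d$ sinusoids. Nevertheless, the rescaled transition matrix of its exact reduced model has no spectral lines. The natural frequencies therefore do not appear as lines in the Oja coordinates.

### B. Removing the Continuous Spectrum

The continuous QR flow [22], also discussed in [2], is

$$\dot U=(I-UU^\top)AU+US,$$

where the skew-symmetric matrix $S$ is chosen to make $U^\top AU-S$ upper triangular. Its solution is the Gram–Schmidt factor of $\mathrm e^{At}U_0$. For neutral $A$, this factor is $Y(t\omega)$, so the basis and the reduced matrix are quasi-periodic for every rank, frequency vector, and initial value.

Thus the Oja and QR flows produce identical subspaces, while their bases can have mutually singular power spectra. When reduced coordinates are used for frequency analysis of a neutral plant, the QR term removes the effect described here.

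## V. Conclusion

Without an eigenvalue gap, the basis computed by the Oja flow can decorrelate even though its span moves quasi-periodically. This happens for three or more uniformly damped oscillators, two columns, a dense set of frequencies, and almost every initial value. For semisimple critical eigenvalues and initial values in general position, Theorem 15 gives the exact numbers of columns and frequencies that permit continuous and absolutely continuous spectra.

The frequency sets in statements 2 and 3 of Theorem 12 have Lebesgue measure zero, and the construction gives no decay rate. Theorem 14 allows every irrational frequency ratio but uses a designed matrix and initial value. Three questions remain open: 1) whether statement 3 of Theorem 12 extends to all even ranks; 2) whether Diophantine frequencies allow a continuous spectrum on a set of initial values of positive measure when $r_0\ge3$; and 3) what changes when the critical eigenvalues have nontrivial Jordan blocks.
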